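# Adaptive Queries with Frozen Prediction Rules: Optimal Rates and the Price of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted predictor can be built in two stages: fit a least-squares rule for every collection of external models, freeze these rules, and then decide for each input which models to query. We ask how much the second stage can gain, and how much the freezing loses, when the models make independent errors. For arbitrary costs and error distributions, adaptive queries can at most cube the ideal relative excess risk of a fixed collection, and this exponent is attained. For identical models, we determine the optimal excess risk up to constants, for every budget $B$ and every number of models, under mild conditions. With uniform errors it is of order $B^{-3/2}$, against $B^{-1}$ for fixed collections and $B^{-2}$ without freezing. No error distribution with a density and a third moment improves on $B^{-9/5}$. Under finite Fisher information we identify the exact leading constant. Gaussian errors are the only ones for which adaptive queries give no first-order gain. Finally, a cascade that returns one raw output is asymptotically optimal for regular errors, and it beats every query rule paired with least squares unless the errors are Gaussian.

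*Keywords:* Cascade; Cost-sensitive learning; Optimal stopping; Sequential estimation; Stopped random walk

## 1 Introduction

When predictions are bought from foundation models, a procedure has two parts. A query rule decides which outputs to buy, and a prediction rule turns them into a forecast. Optimizing both parts together is hard, so it is convenient to fit the prediction rules first. The ACES-I method of Xu, Xu and Zhou (2026) does this. For each collection $A$ it takes the best linear rule $m_A$ over all inputs, and it then optimizes the query rule under an average budget $B$.

The population target of ACES-I is a risk $V_{\rm input}(B)$. It is compared with the risk $V_{\rm task}$ of the best affordable fixed collection, which is the target of their ACES-T method. Xu et al. prove that the gain $\Gamma_B=V_{\rm task}-V_{\rm input}(B)$ is positive when the free features show that different inputs prefer different collections.

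What is $V_{\rm input}(B)$ when there is nothing to route on? Suppose that the models are equally priced and have independent, identically distributed errors. One might expect the gain to be negligible. However, the query rule sees the individual outputs, whereas $m_A$ uses only their sum. The query rule can form a nonlinear estimate and stop when the linear prediction happens to agree with it. Stopping then does part of the work that the frozen prediction rule cannot do.

We determine how much of this work it can do. First, Theorem 1 bounds the gain for arbitrary costs and independent errors. Second, our main result, Theorem 2, expresses the optimal excess risk of frozen rules with $K$ identical models through the optimal excess risk $r_{\rm free}$ of unrestricted procedures:
$$
r_{\rm input}(B,K)\asymp\inf_{t\ge1}\Bigl\{r_{\rm free}(t)+\frac1{t^{3}}+\frac{t^2}{B^3}+\frac{t^{1/2}}{K^{3/2}}\Bigr\}.
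$$
Both the gain over fixed collections and the loss from freezing can be polynomial in $B$. Third, Theorem 3 gives the exact constant for regular errors. Fourth, Theorem 4 shows that for these errors a different linear rule, the last output alone, removes the loss.

### 1.1 Related work

**Sequential estimation of a mean.** Classical stopping rules for the sample mean aim to match the best fixed sample size when the variance is unknown (Chow and Yu, 1981; Chow and Martinsek, 1982). The closest antecedent of our results is negative regret: a stopped procedure can beat the best fixed sample size by a second-order term (Martinsek, 1988; Takada, 1992). We optimize over all stopping rules, and the improvement then changes the leading constant or the rate. Shin, Ramdas and Rinaldo (2019) bound the risk of adaptively stopped means from above, and Chow and Robbins (1965) maximize the expected stopped mean. We know of no earlier matching bounds for its smallest mean squared error under a constraint on the expected sample size.

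**Information bounds.** With an unrestricted terminal estimator, sequential sampling gives no first-order gain in regular models (Wolfowitz, 1947; Ibragimov and Khas'minskii, 1974). Our limit for $r_{\rm free}$ is a version of this known fact. Lemma 3 is a stopped form of the mixed-normal convolution theorem (Jeganathan, 1982), and its proof uses Bickel's characteristic-function argument. We also use the characterization of the normal law by Kagan, Linnik and Rao (1965). The term $t^{-3}$ reflects how closely a random walk approaches zero, a question that goes back to Chung and Erdős (1947).

**Cascades and feature acquisition.** A cascade returns the response of one model (Chen, Zaharia and Zou, 2024), and adaptive consistency stops sampling once the responses agree (Aggarwal et al., 2023). Aronsson and Haghir Chehreghani (2026) note that an average budget weakly dominates a per-input budget. For frozen rules, Theorem 2 gives the order of this difference.

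## 2 Problem formulation

We use squared loss. Let $Z$ be the vector of features of the input $X$ that are available without querying, including an intercept, and let $H=\mathbb E(Y\mid X)$. There are $K\le\infty$ models. Model $k$ costs $c_k>0$ and returns $F_k=H+\xi_k$, a function of $X$.

A procedure observes $Z$, queries models one at a time, stops almost surely and returns a prediction $\widehat Y$. Its excess risk is $\mathbb E(\widehat Y-H)^2$, and it is within the budget if its expected cost is at most $B$. Let $m_A$ be the least-squares projection of $Y$ on $Z$ and $(F_k)_{k\in A}$. Write $U=H-m_\varnothing$ and $v=\mathbb EU^2$.

**Assumption 1 (Independent errors).** $Y$ and $Z$ are square integrable and $v>0$. The errors $\xi_k$ are centered, have variances $\sigma_k^2\in(0,\infty)$, and are independent of one another and of $(Z,H)$.

This assumption is in force throughout. It makes $m_A$ the precision-weighted average of $m_\varnothing$ and the acquired outputs:
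$$
m_A-H=\frac{G_A}{P_A},\qquad G_A=-U+v\sum_{k\in A}\frac{\xi_k}{\sigma_k^2},\qquad P_A=1+v\sum_{k\in A}\frac1{\sigma_k^2}. \tag{1}
$$
Indeed, $G_A$ is orthogonal to $Z$ and to $F_k-m_\varnothing=U+\xi_k$ for $k\in A$. The fixed collection $A$ has excess risk $v/P_A$.

We compare the smallest excess risks within the budget over four classes:

- $r_{\rm task}(B)$: query a fixed collection $A$ and return $m_A$.
- $r_{\rm input}(B,K)$: use any query rule and return $m_A$ for the collection acquired.
- $r_{\rm casc}(B)$: use any query rule, with $K=\infty$, and return the last output.
- $r_{\rm free}(B)$: use any query rule and any prediction rule, with $K=\infty$.

Thus $\Gamma_B=r_{\rm task}(B)-r_{\rm input}(B,K)$. We abbreviate $r_{\rm input}(B,\infty)$ to $r_{\rm input}(B)$.

The models are *identical* if $c_k=1$ and the errors have a common law, that of $\xi$, with variance $\sigma^2$. The errors listed in the order of acquisition are then again independent copies of $\xi$. We may therefore query in the order $1,2,\ldots$, and a query rule is a stopping time $\tau\le K$ with $\mathbb E\tau\le B$. Put $a=\sigma^2/v$ and $S_k=\xi_1+\dots+\xi_k$. By (1) and Wald's identity, the rule $m_k$ based on $k$ outputs satisfies
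$$
m_k-H=\frac{M_k}{k+a},\qquad M_k=S_k-aU,\qquad \mathbb EM_\tau^2=\sigma^2(a+\mathbb E\tau). \tag{2}
$$
In particular, $r_{\rm task}(B)=\sigma^2/(\lfloor B\rfloor+a)$ for $B\le K$.

Constants $c,C>0$, including those implicit in $\asymp$, depend only on the laws of $\xi$ and $(Z,H)$ and may change between lines.

**Remark 1.** Our results allow $Z$ to consist of the intercept alone. The heterogeneity condition of Xu et al. (2026, Assumption 4) then fails, so their Proposition 1 does not apply.

**Remark 2.** Procedures may use an independent random seed. The upper bounds on $r_{\rm input}$ are also attained without one, so the results cover the deterministic query rules of Xu et al.

## 3 Method

### 3.1 Stopping at agreement

The following rule for identical models has two integer parameters, a pilot length $t$ and a deadline $T\le K$.

**Step 1: Form a pilot estimate.** Run an unrestricted procedure that makes $O(t)$ queries on average. Let $\nu_0$ be its number of queries and $\widehat H$ its prediction, and set $\nu=\max(\nu_0,t)$.

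**Step 2: Wait for the frozen rule.** Return $m_\tau$, where
$$
\tau=T\wedge\min\bigl\{k\ge\nu:\ (k+a)\,|m_k-\widehat H|\le t^{-1/2}\bigr\}. \tag{3}
$$

Informally, $(k+a)(m_k-\widehat H)$ is a random walk that starts at distance about $\sqrt t$ from zero. Waiting for its return costs about $\sqrt{tT}$ queries on average, so the budget permits a deadline of order $B^2/t$. The inputs that reach the deadline contribute about $\sqrt t/T^{3/2}$ to the risk.

### 3.2 An agreement cascade

The cascade also starts with a pilot estimate $\widehat H$. It then queries at most $n$ further models and returns the first of these outputs that lies within $w$ of $\widehat H$. If there is none, it returns the last one. Each new output is a fresh attempt to match the pilot, whereas $m_k$ moves only by about $1/k$ per query.

## 4 Theoretical analysis

All proofs are in the Supplementary Material.

### 4.1 A limit for arbitrary costs and errors

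Let $\lambda=\sup_k v/(c_k\sigma_k^2)$, assumed finite. By (1), $r_{\rm task}(B)/v\ge(1+\lambda B)^{-1}$, with equality for identical models and integer $B\le K$.

**Theorem 1 (Cubic limit).** *For all costs, all $K$ and all $B\ge0$,*
$$
\frac{r_{\rm input}(B,K)}{v}\ \ge\ \frac{(\mathbb E|U|)^4}{v^2}\,(1+\lambda B)^{-3}.
$$
*The exponent is sharp. If $Z\equiv1$, the models are identical, and $H$ and $\xi$ are uniform on $\{-1,1\}$, then $r_{\rm input}(B)\asymp B^{-3}$ for $B\ge1$.*

The lower bound holds even for a query rule that is told $H$. The numerator in (1) is a martingale, and stopping cannot reduce its mean absolute value.

### 4.2 The optimal rate for identical models

**Assumption 2 (Diffuse errors and target).**
(a) $\mathbb E|\xi|^3<\infty$, and the law of $\xi$ has a nonzero absolutely continuous component.
(b) For some probability measure $\mu$, bounded interval $J$ and constant $C_0$, the measure $\mu\otimes{\rm Unif}(J)$ is at most $C_0$ times the law of $(Z,H)$.

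Part (b) holds whenever $H$ has a continuous conditional density given $Z$. The error law need not be smooth, symmetric or unimodal.

**Theorem 2 (Optimal risk of frozen rules).** *For identical models under Assumption 2, uniformly over $1\le B\le K\le\infty$,*
$$
r_{\rm input}(B,K)\asymp\inf_{t\in\{1,2,\ldots\}}\Psi(t),\qquad
\Psi(t)=r_{\rm free}(t)+\frac1{t^3}+\frac{t^2}{B^3}+\frac{t^{1/2}}{K^{3/2}}.
$$
*The upper bound is attained by a rule of the form (3).*

Here $t$ is the number of queries made for a typical input, which can be far below $B$. The first term is the error of learning $H$ from that many outputs. The second arises because $m_0,\ldots,m_t$ typically come no closer to $H$ than $t^{-3/2}$. The last two come from inputs on which the budget or the supply of models ends the wait. The second and third terms alone give $r_{\rm input}(B,K)\ge cB^{-9/5}$.

**Corollary 1 (Exponents).** *Under the conditions of Theorem 2, suppose that $r_{\rm free}(t)+t^{-3}\asymp t^{-\gamma}$. Then*
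$$
r_{\rm input}(B,K)\asymp B^{-3\gamma/(\gamma+2)}+K^{-3\gamma/(2\gamma+1)}.
$$
*The hypothesis holds with $\gamma=2$ for uniform errors, and with $\gamma=\min(2/\beta,3)$ for centered gamma errors of shape $\beta<2$. It holds with $\gamma=3$ for a mixture of a point mass at zero and a density.*

For uniform errors the rate is $B^{-3/2}+K^{-6/5}$. Querying every model gives order $K^{-1}$. An adaptive rule therefore matches that accuracy with a budget of order $K^{2/3}$, and beats it polynomially with a budget of order $K^{4/5}$. A per-input limit of $B$ queries amounts to setting $K=B$, which slows the rate from $B^{-3/2}$ to $B^{-6/5}$.

### 4.3 Exact constants for regular errors

**Assumption 3 (Regular errors).** $\xi$ has an absolutely continuous density $f$ with Fisher information $I=\int f'^2/f<\infty$, and $H$ has a conditional Lebesgue density given $Z$.

Let $e=1/(\sigma^2I)\in(0,1]$ be the efficiency of the sample mean. It equals one only for Gaussian errors. For a standard Brownian motion $W$, define
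$$
\kappa(e)=\inf_{\mathbb E\theta\le1}\mathcal J_e(\theta),\qquad
\mathcal J_e(\theta)=\mathbb E\Bigl\{\frac e\theta+(1-e)\frac{W_\theta^2}{\theta^2}\Bigr\}. \tag{4}
$$
The infimum is over positive stopping times of any filtration in which $W$ is a Brownian motion.

**Theorem 3 (Leading constant).** *For identical models under Assumption 3, as $B\to\infty$,*
$$
B\,r_{\rm task}(B)\to\sigma^2,\qquad B\,r_{\rm input}(B)\to\kappa(e)\sigma^2,\qquad B\,r_{\rm free}(B)\to e\sigma^2 .
$$
*Moreover, $\kappa(1)=1$, $e<\kappa(e)<1$ for $e<1$, and $\kappa(e)\asymp e^{2/3}$ with universal constants.*

The relative gain depends on the error law only through $e$. When $e$ is small, stopping recovers two thirds of the efficiency lost by averaging, measured on a logarithmic scale. The existence of a gain requires no regularity of the errors.

**Corollary 2 (Only Gaussian errors give no first-order gain).** *Let the models be identical, and let $H$ have a conditional density given $Z$. If $\xi$ is Gaussian, then $r_{\rm input}(B)/r_{\rm task}(B)\to1$. Otherwise, the limit superior of this ratio is less than one.*

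### 4.4 Comparison with cascades

**Theorem 4 (Risk of cascades).** *Let the models be identical. Suppose that, near zero, $\xi$ has a density bounded away from zero and infinity.*

*(i) For all large $B$,*
$$c\{r_{\rm free}(B)+B^{-2}\}\le r_{\rm casc}(B)\le C\{r_{\rm free}(B/2)+B^{-2}\}.$$

*(ii) Under Assumption 3, $B\,r_{\rm casc}(B)\to e\sigma^2$.*

The last output is itself a linear prediction rule. With a fixed collection it is a poor one, since its excess risk stays at $\sigma^2$. With a suitable query rule it is asymptotically optimal among all procedures, by part (ii). The gap between $\kappa(e)$ and $e$ therefore comes from choosing the linear rules without regard to the query rule. Table 1 collects the rates.

**Table 1.** Optimal excess risks when $K=\infty$, $B$ is large and $H$ has a continuous conditional density. The first row gives asymptotic equivalents, and the other rows give orders under Assumption 2(a).

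| Errors | Fixed collection | Frozen rules | Cascade | Unrestricted |
|---|---|---|---|---|
| Regular, $f(0)>0$ | $\sigma^2/B$ | $\kappa(e)\sigma^2/B$ | $e\sigma^2/B$ | $e\sigma^2/B$ |
| Uniform | $B^{-1}$ | $B^{-3/2}$ | $B^{-2}$ | $B^{-2}$ |
| Gamma, shape $\beta<2$ | $B^{-1}$ | $B^{-\min\{3/(1+\beta),\,9/5\}}$ | $B^{-\min(2/\beta,\,2)}$ | $B^{-2/\beta}$ |
| Point mass at zero and a density | $B^{-1}$ | $B^{-9/5}$ | $0$ | $0$ |

## 5 Discussion

An advantage of ACES-I over ACES-T need not mean that different inputs prefer different models. It can also mean that the query rule is compensating for an inefficient prediction rule. In the cases of Table 1 this compensation is only partial, and improving the prediction rule gains more.

Our results concern population risks and do not address how many training observations are needed to approach them. Theorems 2–4 assume identical models, and all results assume independent errors. Correlated errors can destroy the martingale property behind Theorem 1, because the query rule may then choose a model that pushes the prediction in a known direction. Both extensions remain open, as does a closed form for $\kappa(e)$.

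# Supplementary Material

Let $\mathcal G_k$ be generated by $Z$, $H$, the seed and the first $k$ errors acquired. The number of queries made by any procedure is a stopping time of this filtration.

## A Proof of Theorem 1

For random variables $G$ and $P>0$, write $|G|=(|G|/P)^{1/2}P^{1/2}|G|^{1/2}$. Hölder's inequality with exponents $4,2,4$ gives
$$
(\mathbb E|G|)^4\le \mathbb E(G^2/P^2)\,(\mathbb EP)^2\,\mathbb EG^2. \tag{A.1}
$$

Each model is chosen before its error is seen. Hence $G_A$, followed along the successive collections, is a martingale that starts at $-U$. A query of model $k$ adds $v^2/\sigma_k^2$ to its predictable variation. If $Q$ is the final collection, then $\mathbb EP_Q\le1+\lambda B$, so the martingale is bounded in $L_2$. Consequently,
$$\mathbb EG_Q^2=v\,\mathbb EP_Q,\qquad \mathbb E|G_Q|\ge\mathbb E|U|.$$
By (A.1), the excess risk $\mathbb E(G_Q^2/P_Q^2)$ is at least $(\mathbb E|U|)^4/\{v(1+\lambda B)^3\}$.

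In the example, $a=1$ and $M_k=S_k-H$ is a simple random walk started at $\pm1$. It cannot reach zero until some $\xi_j$ equals $H$. Until then all outputs are zero, and the first such output, $F_j=2H$, reveals $H$. Thus $\tau=T\wedge\min\{k:M_k=0\}$ is a valid query rule.

The reflection principle gives $\mathbb E\tau\le C\sqrt T$. Since $M_\tau=0$ unless $\tau=T$, the excess risk is $(1+\mathbb E\tau)/(T+1)^2$ by (2). Taking $T=\lfloor cB^2\rfloor$ meets the budget and gives excess risk at most $CB^{-3}$. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Two lemmas on stopped random walks

**Lemma 1.** *If $\mathbb E|\xi|^3<\infty$, there is a constant $C_*$ such that $\mathbb E\theta\le C_*\sqrt T\,\mathbb E|S_\theta|$ for every integer $T\ge1$ and every stopping time $\theta\le T$. The same holds for Brownian motion and every $T>0$, with a universal constant.*

*Proof.* Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) gives
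$$\mathbb E|S_\theta|^3\le C(\sigma^3\mathbb E\theta^{3/2}+\mathbb E|\xi|^3\,\mathbb E\theta)\le C\sqrt T\,\mathbb E\theta .$$
By Wald's identity and the Cauchy–Schwarz inequality, $(\sigma^2\mathbb E\theta)^2=(\mathbb ES_\theta^2)^2\le\mathbb E|S_\theta|\,\mathbb E|S_\theta|^3$. The two bounds give the claim. For Brownian motion, use the Burkholder–Davis–Gundy bound $\mathbb E|W_\theta|^3\le C\,\mathbb E\theta^{3/2}$. ∎

**Lemma 2.** *Under Assumption 2(a), there are $c_0,C>0$ with the following property. Let $x\in\mathbb R$ and $w\in(0,1]$, let $T\ge1$ be an integer, and let $|\delta|\le c_0/\sqrt T$. Put $D_j=x+S_j-j\delta$ and $\theta=T\wedge\min\{j\ge0:|D_j|\le w\}$. Then*
$$\mathbb E\theta\le C\sqrt T\,(|x|+1/w).$$

*Proof.* **Step 1: A Lyapunov function.** The function $\varphi(y)=|y|+\sqrt{1+|y|}$ is 2-Lipschitz. For $|y|\ge1$, consider the remainder $\varphi(y+\xi)-\varphi(y)-\varphi'(y)\xi$. By Taylor's formula it is at most $-c|y|^{-3/2}\xi^2$ when $|\xi|\le|y|/2$, and it is always at most $4|\xi|$. Hence
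$$
\mathbb E\varphi(y+\xi)-\varphi(y)\le-c|y|^{-3/2}\,\mathbb E(\xi^2;|\xi|\le|y|/2)+16\,y^{-2}\,\mathbb E|\xi|^3 .
$$
The right side is negative for $|y|>L$, where $L$ is a constant. For every $y$, therefore,
$$\mathbb E\varphi(y+\xi-\delta)-\varphi(y)\le2\sigma\mathbf 1\{|y|\le L\}+2|\delta|.$$
Let $N$ count the indices $j<\theta$ with $|D_j|\le L$. Summing up to $\theta$ gives
$$
\mathbb E|D_\theta|\le\varphi(x)+2\sigma\,\mathbb EN+2|\delta|\,\mathbb E\theta. \tag{B.1}
$$

**Step 2: A minorization.** We claim that, for some $j_0$ and $p>0$, the law of $S_{j_0}$ dominates $p$ times Lebesgue measure on $[-L-2,L+2]$.

The law of $\xi$ dominates $g(x)\,dx$ for some bounded, compactly supported $g\ge0$ with $\int g>0$. Since $g*g$ is continuous and nonzero, the law of $S_2$ is a mixture that gives some weight $\pi\in(0,1)$ to a uniform law on an interval $[u-b,u+b]$.

Among $n$ independent copies of $S_2$, exactly $n_1=\lfloor\pi n\rfloor$ come from the uniform component with positive probability. The sum of these $n_1$ terms has a density bounded below within distance $n_1b/2$ of $n_1u$. Because $\mathbb ES_2=0$, the sum of the other terms has mean $-n_1u+O(1)$. By the law of large numbers, it lies within $n_1b/4$ of $-n_1u$ with positive probability when $n$ is large. So the law of $S_{2n}$ dominates a positive multiple of Lebesgue measure on $[-n_1b/4,n_1b/4]$, which proves the claim.

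**Step 3: Conclusion.** Take $c_0\le1/j_0$. If $j$ is counted by $N$, then Step 2 shows that $|D_{j+j_0}|\le w$ with conditional probability at least $2pw$. In that case $j<\theta\le j+j_0$, which holds for at most $j_0$ indices. Thus $2pw\,\mathbb EN\le j_0$.

Since $|S_\theta|\le|D_\theta|+|x|+|\delta|\theta$, (B.1) yields
$$\mathbb E|S_\theta|\le C(|x|+1/w)+3|\delta|\,\mathbb E\theta .$$
Apply Lemma 1, and take $c_0\le1/(6C_*)$ to absorb the last term. ∎

### B.2 The upper bound in Theorem 2

Fix $t$ and write $\Psi=\Psi(t)$. Some unrestricted procedure has cost at most $t$ and excess risk at most $\Psi$. By Markov's inequality we can fix its seed so that $\mathbb E\nu_0\le3t$ and $\mathbb E\delta^2\le3\Psi$, where $\delta=\widehat H-H$. Use this pilot in (3), so that $\mathbb E\nu\le4t$. For the analysis we extend the errors to an infinite sequence, although the rule queries at most $T$ models.

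**Cost.** Consider the event $\{\nu<T,\ |\delta|\le c_0/\sqrt T\}$, which belongs to $\mathcal G_\nu$. On it, Lemma 2 applies conditionally on $\mathcal G_\nu$, with $w=t^{-1/2}$ and $x=M_\nu-(\nu+a)\delta$. Here $|x|\le|M_\nu|+c_0(\sqrt\nu+a)$, and this bound has expectation at most $C\sqrt t$ by (2). Also $\nu\wedge T\le\sqrt{\nu T}$. Therefore
$$
\mathbb E\tau\le\mathbb E(\nu\wedge T)+T\,\mathbb P(|\delta|>c_0/\sqrt T)+C\sqrt{tT}\le C\bigl(\sqrt{tT}+T^2\Psi\bigr). \tag{B.2}
$$

**Risk.** If $\tau<T$, then $|m_\tau-H|\le|\delta|+t^{-3/2}$. If $\tau=T$, then $|m_\tau-H|\le|M_\tau|/T$. By (2) and (B.2),
$$
\mathbb E(m_\tau-H)^2\le8\Psi+\frac{\sigma^2(a+\mathbb E\tau)}{T^2}\le C\Bigl(\Psi+\frac{\sqrt t}{T^{3/2}}\Bigr). \tag{B.3}
$$

**The deadline.** Take $T=K\wedge\lfloor c_1\sqrt{B/\Psi}\rfloor$. Since $\Psi\ge t^2/B^3$, we have $tT\le c_1B^2$. Also $T^2\Psi\le c_1^2B$. Hence (B.2) gives $\mathbb E\tau\le B$ for a small constant $c_1$.

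If $T=0$, then $\Psi\ge c_1^2$, and querying nothing has excess risk $v\le C\Psi$. Otherwise,
$$
\frac{\sqrt t}{T^{3/2}}\le\frac{\sqrt t}{K^{3/2}}+C\Bigl(\frac{t^2}{B^3}\Bigr)^{1/4}\Psi^{3/4}\le C\Psi ,
$$
and (B.3) completes the proof. ∎

### B.3 The lower bound in Theorem 2

Let $\tau\le K$ be a query rule with $\mathbb E\tau\le B$ and excess risk $r$. Let $s$ be the smallest integer $s\ge4$ with $\mathbb P(\tau>s)\le p_0$. The constant $p_0>0$ is fixed in Steps 2 and 3 and does not depend on $\tau$.

**Step 1: The cost of waiting.** Since $|M_k|$ is a submartingale, $\mathbb E|M_\tau|\ge\mathbb E|M_0|=a\,\mathbb E|U|>0$. If $s>4$, then $\mathbb P(\tau\ge s)>p_0$, and Lemma 1 gives
$$p_0s\le\mathbb E(\tau\wedge s)\le C_*\sqrt s\,\mathbb E|S_{\tau\wedge s}|\le2C_*\sqrt s\,\mathbb E|M_\tau| .$$
In either case $\mathbb E|M_\tau|\ge c\sqrt s$. By (A.1) and (2),
$$cs^2\le r\,(a+\mathbb E\tau)^3 .$$
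The budget gives $a+\mathbb E\tau\le CB$. For finite $K$, the inequality $r\ge\mathbb EM_\tau^2/(K+a)^2$ also gives $a+\mathbb E\tau\le CrK^2$. Substituting each bound in turn,
$$
r\ge c\Bigl(\frac{s^2}{B^3}+\frac{\sqrt s}{K^{3/2}}\Bigr). \tag{B.4}
$$

**Step 2: The resolution of the frozen rule.** Take $g$ as in the proof of Lemma 2. On an enlarged probability space there is an event $E$ with $\mathbb P(E,\xi_1\in dx)=g(x)\,dx$, such that $(\mathbf 1_E,\xi_1)$ is independent of all other variables.

For $k\ge1$, the law of $M_k$ restricted to $E$ has density $z\mapsto\mathbb E\,g\{z-(M_k-\xi_1)\}$. Since $g$ is bounded with compact support, the Berry–Esseen theorem bounds this density by $C/\sqrt k$. Hence
$$\mathbb P(E,\ |m_k-H|\le\epsilon)\le C\epsilon\sqrt k .$$

Choose $\epsilon_0>0$ such that $p_1=\mathbb P(E)\,\mathbb P(|U|>\epsilon_0)>0$, and put $\epsilon=c_2s^{-3/2}$ with $c_2\le\epsilon_0$. For small $c_2$, a union bound shows that $|m_k-H|>\epsilon$ for all $0\le k\le s$ with probability at least $p_1-Cc_2\ge p_1/2$. If $p_0\le p_1/4$, it follows that
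$$
r\ge p_1\epsilon^2/4=cs^{-3}. \tag{B.5}
$$

**Step 3: Restarting gives a cheap unrestricted procedure.** Let $J$ in Assumption 2(b) have length $4\rho$, and let $j_1=\lceil16\sigma^2/\rho^2\rceil$. We define a procedure that works in rounds, each with fresh outputs and fresh seeds.

1. Query $s$ blocks of $j_1$ outputs, and let $\widetilde H$ be the median of the block means.
2. Draw $Z'\sim\mu$, and independently draw $V$ uniformly from the middle half of $J$.
3. Run the given frozen procedure for at most $s$ queries, with features $Z'$ and with new outputs shifted by $V-\widetilde H$.
4. If it stops, undo the shift on its prediction and return the result. Otherwise, start a new round.

Write $\zeta=\widetilde H-H$. The simulated procedure faces the target $H'=V-\zeta$, and the returned error equals its error for that target. These quantities do not involve $H$, so the outcomes of the rounds are independent and identically distributed.

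If $|\zeta|>x$, then at least half of the block means err by more than $x$. Chebyshev's inequality gives
$$
\mathbb P(|\zeta|>x)\le2^s\Bigl(\frac{\sigma^2}{j_1x^2}\Bigr)^{s/2}\le\Bigl(\frac{\rho}{2x}\Bigr)^s,\qquad x\ge\rho. \tag{B.6}
$$

Restricted to $\{|\zeta|\le\rho\}$, the law of $(Z',H')$ is at most $2\,\mu\otimes{\rm Unif}(J)$, and hence at most $2C_0$ times the law of $(Z,H)$. This event therefore contributes at most $2C_0p_0$ to the probability that a round fails. It contributes at most $2C_0r$ to the expected squared error on the event of success.

Given $(Z',V,\zeta)$, the first identity in (2) bounds the expected squared error on the event of success by $\{H'-m_\varnothing(Z')\}^2+\sigma^2s/a^2$. The variable $m_\varnothing(Z')$ is square integrable and independent of $\zeta$. By (B.6), the event $\{|\zeta|>\rho\}$ therefore contributes at most
$$C\,\mathbb E(s+\zeta^2;|\zeta|>\rho)\le Cs2^{-s}.$$

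If $p_0\le1/(8C_0)$, a round succeeds with probability at least $3/4-2^{-s}\ge1/2$. The expected number of queries is then at most $t=2(j_1+1)s$, and
$$
r_{\rm free}(t)\le C(r+s2^{-s})\le Cr,
$$
where the last inequality uses (B.5). Together with (B.4) and (B.5), this gives $\Psi(t)\le Cr$. ∎

### B.4 Proof of Corollary 1

The term $t^{-\gamma}$ decreases in $t$ and the last two terms of $\Psi$ increase. The infimum therefore has the order of $t^{-\gamma}$ at $t=\min\{B^{3/(\gamma+2)},K^{3/(2\gamma+1)}\}$, which is the stated rate.

Next we show that $r_{\rm free}(t)\asymp t^{-2/\beta}$ for gamma errors, and for uniform errors with $\beta=1$. The minimum of $t$ errors exceeds the lower endpoint of their support by more than $x$ with probability at most $\exp(-ctx^\beta)$ for $x\le1$, and at most $\exp(-ctx)$ for $x\ge1$. The smallest output, corrected for that endpoint, thus has excess risk at most $Ct^{-2/\beta}$.

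For the lower bound, Assumption 2(b) lets us take $(Z,H)\sim\mu\otimes{\rm Unif}(J)$, at the price of a factor $C_0$ in both cost and risk. Under this law the procedure makes more than $s=\lceil8C_0t\rceil$ queries with probability at most $1/8$.

For $d\le1$, the squared Hellinger distance between the error density $f$ and its shift by $d$ is at most $Cd^\beta$. This is immediate for the uniform law. For the gamma law with its endpoint placed at zero, the interval $[0,2d]$ contributes $O(d^\beta)$, and the rest contributes at most $d^2\int_d^\infty\{(\sqrt f)'\}^2=O(d^\beta)$.

Take $d=cs^{-1/\beta}\le|J|/3$. For small $c$, the laws of $s$ outputs under $H=h$ and $H=h+d$ are within $1/4$ in total variation. For any estimator based on these outputs, the two probabilities of an error of at least $d/2$ then sum to at least $3/4$. Averaging over $h$ with $h,h+d\in J$ shows that such an error has probability at least $1/4$. The sequential procedure therefore has such an error with probability at least $1/8$, which gives $r_{\rm free}(t)\ge ct^{-2/\beta}$.

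For the mixture, the first output value that occurs twice equals $H$ almost surely, and the expected wait is finite. Hence $r_{\rm free}(t)=r_{\rm casc}(t)=0$ for large $t$. ∎

## C Proofs of Theorem 3 and Corollary 2

Let $\ell=-f'/f$, $L_k=\sum_{j\le k}\ell(\xi_j)$ and $N_k=S_k-L_k/I$. Integration by parts gives $\mathbb E\ell(\xi)=0$ and $\mathbb E\xi\ell(\xi)=1$. The increments of $N$ thus have variance $\sigma^2(1-e)$ and are uncorrelated with those of $L$.

We use two standard facts about location families with finite Fisher information.

- Shifting $n=\lceil TB\rceil$ errors by $u/\sqrt B$ gives the log-likelihood ratio $uL_n/\sqrt B-u^2IT/2+o_P(1)$ as $B\to\infty$ (van der Vaart, 1998, Theorem 7.2 and Example 7.8).
- There are estimators based on $k$ outputs with $\widehat H_k=H+L_k/(kI)+o_P(k^{-1/2})$, such as the discretized one-step estimator (Bickel et al., 1993, Section 2.5).

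### C.1 A stopped convolution lemma

**Lemma 3.** *Let $B\to\infty$ along a sequence. Consider procedures with $\mathbb E\tau\le B$ whose errors $\delta=\widehat Y-H$ satisfy $\mathbb E\delta^2=O(1/B)$. Then $(\tau/B,\,L_\tau/\sqrt B,\,\sqrt B\delta)$ is tight. Every weak limit $(\theta,\Lambda,\Delta)$ satisfies $\theta>0$ almost surely, $\mathbb E\theta\le1$, and*
$$
\mathbb E\Delta^2=\mathbb E\frac1{I\theta}+\mathbb E\Bigl(\Delta-\frac{\Lambda}{I\theta}\Bigr)^2. \tag{C.1}
$$

*Proof.* Wald's identity gives tightness, and Fatou's lemma gives $\mathbb E\theta\le1$. Fix $u\in\mathbb R$ and $T>0$, and let $n=\lceil TB\rceil$. Let $\Phi$ be a bounded continuous function of two variables that vanishes when its first argument is at least $T$. Let $\mathbb E_u$ denote expectation when the first $n$ errors are shifted by $u/\sqrt B$. We compute the limit of $\mathbb E_u\Phi(\tau/B,\sqrt B\delta)$ in two ways.

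First, the shifted outputs follow the original model with target $H+u/\sqrt B$. Translation is continuous in $L_1$, so the law of $(Z,H+u/\sqrt B)$ converges to that of $(Z,H)$ in total variation. The limit is therefore $\mathbb E\Phi(\theta,\Delta+u)$.

Second, we change measure. The likelihood ratios have mean at most one and converge in law to a variable of mean one. They are thus uniformly integrable, and the singular parts vanish in the limit. Given $\mathcal G_\tau$, on $\{\tau\le n\}$, the difference $L_n-L_\tau$ is a sum of $n-\tau$ independent scores. After scaling, its limit is conditionally $N(0,I(T-\theta))$. Integrating it out gives
$$
\mathbb E\Phi(\theta,\Delta+u)=\mathbb E\bigl\{\Phi(\theta,\Delta)\exp(u\Lambda-u^2I\theta/2)\bigr\}.
$$

Since $T$ and $\Phi$ are arbitrary, it follows that almost surely, for all real $s$ and all rational $u$,
$$
\mathbb E\{\exp(is\Delta+u\Lambda)\mid\theta\}=\exp(isu+u^2I\theta/2)\,\chi_\theta(s), \tag{C.2}
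$$
where $\chi_\theta$ is the conditional characteristic function of $\Delta$. The case $s=0$ shows that $\Lambda$ has all conditional exponential moments. Both sides of (C.2) are thus entire in $u$, and the identity holds for complex $u$.

On $\{\theta=0\}$, the case $s=0$ forces $\Lambda=0$. Then (C.2) forces $\chi_0(s)=0$ for all $s\ne0$, which is impossible. Hence $\theta>0$ almost surely.

Substituting $u=i\{w-s/(I\theta)\}$ in (C.2) gives
$$
\mathbb E\Bigl[\exp\Bigl\{is\Bigl(\Delta-\frac\Lambda{I\theta}\Bigr)+iw\Lambda\Bigr\}\Bigm|\theta\Bigr]=\exp\Bigl(-\frac{w^2I\theta}2\Bigr)\exp\Bigl(\frac{s^2}{2I\theta}\Bigr)\chi_\theta(s).
$$
Given $\theta$, therefore, $\Lambda$ is $N(0,I\theta)$ and independent of $\Delta-\Lambda/(I\theta)$. This proves (C.1). ∎

### C.2 The limits in Theorem 3

The limit for $r_{\rm task}$ follows from (2). It also shows that nearly optimal procedures in the two larger classes satisfy the hypothesis of Lemma 3.

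**Unrestricted procedures.** Fatou's lemma, (C.1) and Jensen's inequality give $\liminf Br_{\rm free}(B)\ge1/I=e\sigma^2$.

Conversely, clip $\widehat H_k$ so that it lies within $b/\sqrt k$ of the sample mean, and let $\delta_k$ be the resulting error. Since $|\delta_k|\le|S_k|/k+b/\sqrt k$, the variables $k\delta_k^2$ are uniformly integrable. By the central limit theorem and dominated convergence,
$$
\lim_{b\to\infty}\lim_{k\to\infty}k\,\mathbb E\delta_k^2=1/I . \tag{C.3}
$$
This proves the limit for $r_{\rm free}$. If $e=1$, then $\kappa(1)=1$ by Jensen's inequality, and $r_{\rm input}$ is squeezed between $r_{\rm free}$ and $r_{\rm task}$. From now on let $e<1$.

**Lower bound for frozen rules.** Take nearly optimal rules along a sequence that attains the limit inferior. By Donsker's theorem, along a subsequence, $N_{\lfloor B\,\cdot\rfloor}/\sqrt B$ converges to $\sigma\sqrt{1-e}\,W$ jointly with the triple in Lemma 3. Since $\theta>0$, (2) gives
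$$\Delta=\frac{\sigma\sqrt{1-e}\,W_\theta+\Lambda/I}{\theta}.$$
Thus (C.1) reads $\mathbb E\Delta^2=\sigma^2\mathcal J_e(\theta)$.

For each $s$, the increments of $N$ after time $\lceil Bs\rceil$ are independent of its past and of $\tau\wedge Bs$ jointly. In the limit, $W_{s+\cdot}-W_s$ is independent of $(W_{\cdot\wedge s},\theta\wedge s)$. These pairs generate a filtration, in whose right-continuous version $W$ is a Brownian motion and $\theta$ is a stopping time. Hence $\liminf Br_{\rm input}(B)\ge\sigma^2\kappa(e)$.

**Upper bound for frozen rules.** By Brownian scaling,
$$
\kappa(e)=\inf_\theta\ \mathbb E\theta\cdot\mathcal J_e(\theta), \tag{C.4}
$$
where both factors are finite. We first simplify the stopping times in this infimum.

Round $\theta$ up to the next multiple $\theta'$ of $h$. Conditioning at time $\theta$ shows that $\mathcal J_e$ increases by at most $\mathbb E\{(\theta'-\theta)/\theta'^2\}$. The integrand is at most $\min(1/\theta,h/\theta^2)$ and $\mathbb E(1/\theta)<\infty$, so the increase vanishes as $h\to0$. Truncating at $T$ adds at most $1/T$. We may thus assume that $\theta$ takes finitely many positive values $t_1<\dots<t_d$.

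Let $p_j(x)=\mathbb P(\theta=t_j\mid\theta\ge t_j,\,W_{t_j}=x)$, with $p_d\equiv1$. By induction on $j$, stopping at $t_j$ with probability $p_j(W_{t_j})$ reproduces the law of $(\theta,W_\theta)$. Approximating each $p_j$ almost everywhere by continuous functions with values in $[0,1]$ changes the product in (C.4) arbitrarily little.

For such continuous $p_j$, consider the query rule that, on reaching $k_j=\lceil Bt_j\rceil$, stops with probability
$$
p_j\Bigl(\frac{k_j(m_{k_j}-\widehat H_{k_j})}{\sigma\sqrt{(1-e)B}}\Bigr).
$$
The numerator equals $N_{k_j}+o_P(\sqrt B)$, and the scaled walks $N$ and $L$ converge to independent Brownian motions. Moreover, $B(m_\tau-H)^2\le\sum_jBM_{k_j}^2/k_j^2$, which is uniformly integrable. Therefore
$$\mathbb E\tau/B\to\mathbb E\theta,\qquad B\,\mathbb E(m_\tau-H)^2\to\sigma^2\mathcal J_e(\theta).$$
Running the rule with $B/(\mathbb E\theta+\epsilon)$ in place of $B$ meets the budget for large $B$. Letting $\epsilon\to0$ and using (C.4) gives $\limsup Br_{\rm input}(B)\le\sigma^2\kappa(e)$.

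The seed of this rule can be generated from $F_1-F_2$. This difference has a continuous law and is independent of the later errors, and the first two errors do not affect the limits.

### C.3 Properties of $\kappa$

**The inequality $\kappa(e)<1$.** Let $\theta=1-h$ if $|W_{1-h}|$ is below its median, and let $\theta=1+h$ otherwise. Then $\mathbb E\theta=1$ and $\mathbb E(1/\theta)=1+O(h^2)$. Let $q$ be the expectation of $W_1^2$ over the event that $|W_1|$ exceeds its median, so that $q>1/2$. We have
$$
\mathbb E\frac{W_\theta^2}{\theta^2}=\frac{1-q}{1-h}+\frac{q(1-h)+h}{(1+h)^2}=1-(4q-2)h+O(h^2).
$$
Thus $\mathcal J_e(\theta)<1$ for small $h$ whenever $0\le e<1$.

**The lower bounds.** Let $\mathbb E\theta\le1$ and $x=\mathbb E(1/\theta)\in[1,\infty)$. With $s=1/(2x)$, Markov's inequality gives $\mathbb E(\theta\wedge s)\ge s/2$. Lemma 1 then gives $\mathbb E|W_\theta|\ge\mathbb E|W_{\theta\wedge s}|\ge c\sqrt s$. By (A.1), $\mathbb E(W_\theta^2/\theta^2)\ge c/x^2$. Hence
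$$\kappa(e)\ge\inf_{x\ge1}\{ex+c(1-e)/x^2\}.$$
The right side exceeds $e$ when $e<1$, and it is always at least $ce^{2/3}$.

**The upper bound.** Let $s=e^{2/3}$, and let $\theta$ be the first zero of $W$ after time $s$, truncated at time one. Then $\mathbb E|W_\theta|=\mathbb E|W_s|\le\sqrt s$, so $\mathbb E\theta\le C\sqrt s$ by Lemma 1. Since $W_\theta=0$ unless $\theta=1$, we have $\mathbb E(W_\theta^2/\theta^2)=\mathbb E\theta$. By (C.4),
$$\kappa(e)\le C\sqrt s\,(e/s+\sqrt s)\le Ce^{2/3}.$$
This completes the proof of Theorem 3. ∎

### C.4 Proof of Corollary 2

The Gaussian case is Theorem 3 with $e=1$. Otherwise, split the outputs into consecutive triples. Let $A_i$ be the conditional expectation of the sum of the errors in triple $i$, given their pairwise differences. These differences are also differences of outputs, so $A_i$ is observable. By Kagan, Linnik and Rao (1965), $A_i=0$ almost surely only if $\xi$ is Gaussian. Hence $\mathbb EA_i^2=3\sigma^2(1-e')$ for some $e'\in[0,1)$.

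Put $N_k=\sum_{i\le k/3}A_i$. Over each triple, the increments of $N$ and $S-N$ are uncorrelated, so the two scaled walks converge to independent Brownian motions. The query rule of Section C.2 now applies with $e'$ in place of $e$ and with $N_{k_j}$ as its numerator. For the two-valued $\theta$ of Section C.3, it gives
$$\limsup Br_{\rm input}(B)\le\sigma^2\mathcal J_{e'}(\theta)<\sigma^2 .\qquad∎$$

## D Proof of Theorem 4

Let the density of $\xi$ lie between $p>0$ and $\bar p<\infty$ on $[-\rho,\rho]$. For a cascade and $w\le\rho$, Wald's identity gives
$$\mathbb P(|\xi_\tau|\le w)\le\mathbb E\sum_{k\le\tau}\mathbf 1\{|\xi_k|\le w\}\le2\bar pwB .$$
Taking $w=1/(4\bar pB)$ shows that $r_{\rm casc}(B)\ge cB^{-2}$. Since also $r_{\rm casc}\ge r_{\rm free}$, the lower bound in (i) follows.

For the upper bounds, use the cascade of Section 3.2 with $w\le\rho/2$. Let its pilot have expected cost at most $t$ and error $\delta$, and put $\pi_0=\mathbb P(|\delta|>\rho/2)$. When $|\delta|\le\rho/2$, each attempt succeeds with conditional probability at least $2pw$. The error of the $n$th output is independent of the failure of the first $n-1$ attempts. Hence
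$$
\text{cost}\le t+\frac1{2pw}+n\pi_0,\qquad
\text{excess risk}\le\mathbb E(|\delta|+w)^2+\sigma^2\bigl[\pi_0+\exp\{-2pw(n-1)\}\bigr]. \tag{D.1}
$$

For (i), take $t=B/2$ and a pilot with $\mathbb E\delta^2\le r_{\rm free}(B/2)+B^{-2}$. Set $w=2/(pB)$ and $n=1+\lceil B\log B\rceil$. Then $\pi_0\le4\,\mathbb E\delta^2/\rho^2=O(1/B)$. By (D.1), the cost is at most $3B/4+O(\log B)$ and the excess risk is at most $C\{r_{\rm free}(B/2)+B^{-2}\}$.

For (ii), take the clipped estimator of (C.3) with $t=\lfloor(1-\epsilon)B\rfloor$ outputs. Set $w=B^{-3/4}$ and $n=\lceil B\rceil$. Uniform integrability of $t\delta^2$ gives $\pi_0=o(1/B)$. By (D.1), the cost is at most $B$ for large $B$, and the excess risk is at most $\mathbb E\delta^2+o(1/B)$. Letting $b\to\infty$ and $\epsilon\to0$ gives $\limsup Br_{\rm casc}(B)\le1/I=e\sigma^2$. The matching lower bound follows from $r_{\rm casc}\ge r_{\rm free}$ and Theorem 3. ∎
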